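# The Cost of Nuisance Estimation in Asymptotically Best Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines the main theorem of Malek and Chiappa (2021), a confidence sequence for the asymptotic variance of a causal effect estimator whose width is quadratic in the nuisance error. We sought a simpler proof, but **the theorem is false as stated, so it has no proof at full strength**. We give a counterexample with two binary variables in which every hypothesis holds and the coverage probability is zero. Under the same hypotheses, we prove a corrected bound from the triangle inequality and one identity. Its width is linear in the nuisance error, and we show that no estimator can improve this order without further assumptions. We recover the quadratic rate under an additional covariance condition and repair the guarantees of the associated bandit algorithms.

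## 1 Introduction

A causal effect can often be identified from observational data through several formulas, which differ in precision and in the cost of the variables they use. Malek and Chiappa [8] treat the choice of formula as a best-arm-identification problem, scoring each arm by its cost times its asymptotic variance. Their Theorem 1 supplies the required confidence sequences. It asserts that a nuisance error of size $u$ adds only $\mathcal O(u^2)$ to the error of the plug-in variance estimate.

Other analyses of this estimate give order $u$. The closest is the fixed-sample variance bound of Chernozhukov, Newey and Singh [3], which follows the consistency result in [2]. Work on targeted variance estimation [6, 11] treats the variance as a parameter needing its own bias correction, and the influence function derived in [6] has a propensity score component. These results suggest that the linear term is real. We prove that it is, and we are not aware of an earlier refutation of the theorem in [8].

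Our corrected bound is a time-uniform counterpart of the bound in [3], and the idea of comparing estimated and true scores in an empirical norm is not new. Our lower bound uses the structure-agnostic viewpoint of Balakrishnan, Kennedy and Wasserman [1], with a random-sign mixture of the kind used by Robins et al. [10].

Section 2 states the published claim. Section 3 refutes it, corrects it, and shows how far the correction can be improved. Section 4 treats the bandit algorithms. Proofs not given in the main text are in Appendix A. No proof relies on a result of [8].

## 2 Estimating the Asymptotic Variance

**Assumptions on Estimators.** Observations are i.i.d. copies of $W$. An estimator of the causal quantity $\tau$ has uncentered influence function $\psi$ and nuisance function $\eta$. Writing $\psi_0:=\psi(W,\eta)$, we have $\tau=\mathbb E[\psi_0]$, and the asymptotic variance is $\sigma^2=\mathrm{var}[\psi_0]$.

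The data arrive in two growing folds, $\mathcal D_n^\eta$ and $\mathcal D_n^\sigma$. The first produces an estimate $\hat\eta_n$. Let $\mathbb E_n$ be the average over the second, and set

$$\mathrm{var}_n[f]:=\mathbb E_n[f^2]-\mathbb E_n[f]^2,\qquad \hat\psi_n:=\psi(W,\hat\eta_n),\qquad \hat\sigma_n^2:=\mathrm{var}_n[\hat\psi_n].$$

**Definition 1.** A real sequence $(u_n)$ is a *boundary sequence of level $\alpha$* for a process $(\xi_n)$ if $\mathbb P(\forall n\ge1:\xi_n\le u_n)>1-\alpha$.

The hypotheses of [8, Theorem 1] are as follows.

**Assumption 1.** *We have $|\tau|\le\tilde\tau$, and $|\psi(w,\eta')-\psi(w,\eta'')|\le L\|\eta'-\eta''\|$ for all $w$ and all $\eta',\eta''$ in the nuisance space. The processes $\|\hat\eta_n-\eta\|$, $|\mathbb E_n[\psi_0]-\tau|$ and $|\mathbb E_n[\psi_0^2]-\mathbb E[\psi_0^2]|$ have boundary sequences $u^\eta$, $u^{(1)}$ and $u^{(2)}$ of level $\alpha$.*

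Throughout, we abbreviate

$$r_n:=Lu_n^\eta,\qquad v_n:=u_n^{(2)}+\big(u_n^{(1)}\big)^2+2\tilde\tau u_n^{(1)}.$$

The published claim is that Assumption 1 implies

$$\mathbb P\big(\forall n\ge1:\ |\hat\sigma_n^2-\sigma^2|\le 2r_n^2+v_n\big)\ge1-3\alpha.\tag{1}$$

**The AIPW Estimator.** Our counterexamples use the augmented inverse probability weighted (AIPW) estimator of $\tau=\mathbb E[Y\mid\mathrm{do}(X=1)]$, for a binary exposure $X$ and covariate $Z$. Its uncentered influence function is

$$\psi(W,(\mu,e))=\mu(Z)+\frac{X(Y-\mu(Z))}{e(Z)},\tag{2}$$

with true nuisance functions $\mu(Z)=\mathbb E[Y\mid X=1,Z]$ and $e(Z)=\mathbb P(X=1\mid Z)$. We restrict to $|Y|\le1$, $|\mu|\le1$ and $1/4\le e\le1$. Then $|\psi|\le7$, $|\partial_\mu\psi|\le3$ and $|\partial_e\psi|\le32$, so $\psi$ is $35$-Lipschitz in the supremum norm.

## 3 Confidence Sequences for the Asymptotic Variance

### 3.1 A Counterexample

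**Theorem 1.** *For every $\alpha\in(0,1/3)$ and $\tilde\tau\ge0$, there is an AIPW instance satisfying Assumption 1, with folds of size $n$ and $u_n^\eta=\mathcal O(n^{-1/3})$, in which the event in (1) has probability zero.*

*Proof.* Let $X$ be uniform on $\{0,1\}$, let $Y$ be independent of $X$ and uniform on $\{-1,1\}$, and let $Z$ be constant. Then $\eta=(0,1/2)$, $\psi_0=2XY$, $\tau=0$ and $\sigma^2=2$. On $\mathcal D_n^\eta$, estimate $\mu$ by a sample mean and $e$ by a clipped ridge estimate:

$$\hat\mu_n=\frac1n\sum_{i=1}^nY_i,\qquad \hat e_n=\max\Big\{\frac14,\ \frac{\sum_{i=1}^nX_i}{n+n^{2/3}}\Big\}.$$

Put $a_n:=\sqrt{\log(n+1)/n}$. By Hoeffding's inequality and the Borel–Cantelli lemma, an average of $n$ bounded i.i.d. variables is almost surely within $\mathcal O(a_n)$ of its mean. Hence, almost surely,

$$\hat\mu_n=\mathcal O(a_n),\qquad 1/\hat e_n=2(1+n^{-1/3})+\mathcal O(a_n),\qquad \mathrm{var}_n[XY]=\tfrac12+\mathcal O(a_n).$$

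Since $|\hat\psi_n-XY/\hat e_n|\le3|\hat\mu_n|$ and both functions are bounded,

$$\hat\sigma_n^2=\frac{\mathrm{var}_n[XY]}{\hat e_n^2}+\mathcal O(a_n)=2+4n^{-1/3}+\mathcal O(a_n)\quad\text{almost surely}.\tag{3}$$

It remains to choose the boundaries. If $\xi_n=\mathcal O(b_n)$ almost surely for a positive sequence $(b_n)$, then $\sup_n\xi_n/b_n$ is a finite random variable. Thus $(Cb_n)$ is a boundary sequence of level $\alpha$ for a large enough deterministic $C$. Assumption 1 therefore holds with $u_n^\eta=Cn^{-1/3}$ and $u_n^{(1)}=u_n^{(2)}=Ca_n$.

The claimed width is then $2r_n^2+v_n=\mathcal O(a_n)=o(n^{-1/3})$. By (3), the error almost surely exceeds it for all large $n$. $\square$

The effect estimator itself is asymptotically linear in this example, since $\mathbb E_n[\hat\psi_n]=\mathbb E_n[\psi_0]+\mathcal O(a_nn^{-1/3})$. The example also refutes Corollary 1 and Theorem 2 of [8], whose widths are again $\mathcal O(a_n)$. For the latter, the third fold gives $\hat\tau_n=\mathcal O(a_n)$, and the variance estimate $\mathbb E_n[(\hat\psi_n-\hat\tau_n)^2]$ is at least $\hat\sigma_n^2$.

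The faulty step is in [8, Appendix E], immediately after the Cauchy–Schwarz inequality. There,

$$\mathbb E_n\big[(2\psi_0-\mathbb E_n[\hat\psi_n+\psi_0])^2\big]\quad\text{is equated with}\quad\mathbb E_n\big[(\psi_0-\hat\psi_n)^2\big].$$

When $\hat\eta_n=\eta$, the first expression is $4\,\mathrm{var}_n[\psi_0]$ and the second is zero.

### 3.2 The Corrected Confidence Sequence

Working with standard deviations removes the need to expand any cross terms.

**Theorem 2.** *Under Assumption 1, with probability at least $1-3\alpha$, for all $n\ge1$,*

$$(\hat\sigma_n-r_n)_+^2-v_n\ \le\ \sigma^2\ \le\ (\hat\sigma_n+r_n)^2+v_n.\tag{4}$$

*In particular, $|\hat\sigma_n^2-\sigma^2|\le 2\hat\sigma_nr_n+r_n^2+v_n$.*

*Proof.* All three boundaries hold with probability at least $1-3\alpha$. On that event, put $s_n^2:=\mathrm{var}_n[\psi_0]$ and $m_n:=\mathbb E_n[\psi_0]-\tau$. The empirical standard deviation is a seminorm bounded by the supremum norm, so

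$$|\hat\sigma_n-s_n|\le\sup_w|\psi(w,\hat\eta_n)-\psi(w,\eta)|\le r_n.$$

Moreover,

$$|s_n^2-\sigma^2|=\big|\mathbb E_n[\psi_0^2]-\mathbb E[\psi_0^2]-m_n^2-2\tau m_n\big|\le v_n.\tag{5}$$

Eliminating $s_n$ gives (4). $\square$

The new width is computed from the same inputs as the old one.

Neither endpoint can be improved in its dependence on $r_n$. To see this, let $W$ be uniform on $\{-\sigma,\sigma\}$, with $\psi(w,\eta')=\eta'\,\mathrm{sign}(w)$ and $\eta=\sigma$. Take $\hat\eta_n\equiv\sigma\pm r$ with $0<r<\sigma$, $r_n\equiv r$, and $v_n\to0$. Then $\hat\sigma_n\to\sigma\pm r$, so the lower or upper endpoint, respectively, converges to $\sigma^2$.

The same argument corrects [8, Theorem 2]. That result concerns a general $L$-Lipschitz influence function $\phi$, with $\sigma^2=\mathbb E[\phi^2(W,\eta,\tau)]$ and $\hat\sigma_n^2=\mathbb E_n[\phi^2(W,\hat\eta_n,\hat\tau_n)]$. Use the seminorm $\mathbb E_n[f^2]^{1/2}$ and put $s_n^2=\mathbb E_n[\phi^2(W,\eta,\tau)]$. Then (4) holds with $r_n=L(u_n^\eta+u_n^\tau)$, where $u^\tau$ and $v$ are level-$\alpha$ boundaries for $|\hat\tau_n-\tau|$ and $|s_n^2-\sigma^2|$.

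### 3.3 A Lower Bound for All Estimators

One might hope to keep the width in (1) by changing the variance estimator. This is also impossible.

**Theorem 3.** *Fix $0<u\le1/8$. Let $\mathcal P_u$ consist of the laws with $Z$ uniform on $[0,1)$, $|Y|\le1$, $\mu\equiv0$ and $\|e-1/2\|_\infty\le u$, and let $\sigma^2$ be the variance of (2). For every $N$ and every estimator $T$ based on $N$ observations, some law in $\mathcal P_u$ has*

$$\mathbb P(|T-\sigma^2|\ge u)\ge3/8.$$

All these laws satisfy Assumption 1 with $\hat\eta_n\equiv(0,1/2)$, $u_n^\eta\equiv u$, and common Hoeffding boundaries $u_n^{(1)},u_n^{(2)}\to0$. The width in (1) tends to $2450u^2$, which is less than $u$ when $u$ is small. Hence, for $\alpha<1/8$, no replacement for $\hat\sigma_n^2$ satisfies (1) on all instances.

### 3.4 Recovering the Second-Order Rate

For a candidate nuisance function $\eta'$, let $d_{\eta'}:=\psi(W,\eta')-\psi_0$. Then

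$$\mathrm{var}[\psi(W,\eta')]-\sigma^2=2\,\mathrm{cov}(\psi_0,d_{\eta'})+\mathrm{var}[d_{\eta'}],$$

and the last term is at most $L^2\|\eta'-\eta\|^2$. The population plug-in error is therefore of second order if and only if, for some $\kappa$,

$$|\mathrm{cov}(\psi_0,d_{\eta'})|\le\kappa\|\eta'-\eta\|^2\quad\text{for all }\eta'.\tag{6}$$

With sub-Gaussian tails, this condition also suffices in finite samples.

**Theorem 4.** *Suppose that Assumption 1 and (6) hold, that the folds are independent with deterministic sizes, and that $\mathbb E[e^{t(\psi_0-\tau)}]\le e^{\lambda t^2/2}$ for all real $t$. Put*

$$h_n:=\sqrt{8\lambda\log\big(2n(n+1)/\alpha\big)\big/|\mathcal D_n^\sigma|}.$$

*Then, with probability at least $1-4\alpha$, for all $n\ge1$,*

$$|\hat\sigma_n^2-\sigma^2|\le2r_n^2+v_n+2\kappa(u_n^\eta)^2+\big(u_n^{(1)}+h_n\big)^2.$$

For AIPW with a known propensity score, (6) holds with $\kappa=0$, a familiar fact from the theory of augmented estimators [9]. Indeed, $d_{\eta'}=(\mu'-\mu)(Z)\,(1-X/e(Z))$ is a function of $(X,Z)$ with mean zero given $Z$, while $\mathbb E[\psi_0\mid X,Z]=\mu(Z)$.

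## 4 Consequences for CS-LUCB and CS-SE

Consider $K\ge2$ estimators, or arms, with costs $c_k>0$ and values $\theta_k:=c_k\sigma_k^2$. Each arm has its own i.i.d. stream, read in batches that are split between the two folds. At any time, arm $k$ has an estimate $\hat\theta_k=c_k\hat\sigma_k^2$ and a half-width $w_k=c_k\beta_k$, where $\beta_k$ is the width used for its variance. An algorithm is $(\epsilon,\delta)$-PAC if, with probability at least $1-\delta$, it returns an arm of value less than $\min_k\theta_k+\epsilon$. The two algorithms of [8] adapt LUCB [7] and Successive Elimination [4].

- **CS-LUCB** starts with one batch per arm. In each round, $l$ minimizes $\hat\theta_k$, and $j$ minimizes $\hat\theta_k-w_k$ over $k\ne l$. It returns $l$ if $\hat\theta_l+w_l<\hat\theta_j-w_j+\epsilon$. Otherwise it draws a batch for both arms.
- **CS-SE** draws a batch for every surviving arm in each round. With $l$ the empirically best survivor, it removes every $k$ with $\hat\theta_k-w_k>\hat\theta_l+w_l$. It returns $l$ once $l$ is alone or all survivors have $w_k<\epsilon/2$.

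The versions printed in [8] use weak inequalities, $-\epsilon$ in the first test, and $\beta_k$ in place of $w_k$ in the last. The following failure applies to either version.

**Proposition 1.** *Let $\delta,\gamma\in(0,1)$ and use the widths in (1). There are $\epsilon>0$ and two arms, each satisfying Assumption 1 with vanishing boundaries of level $\delta/6$, on which both algorithms return an arm of value $\min_k\theta_k+2\epsilon$ with probability at least $1-\gamma$.*

Thus the PAC guarantee in [8, Theorem 3] also fails. To state the repair, order the arms so that $\theta_1\le\dots\le\theta_K$. Set $\Delta_k:=\theta_k-\theta_1$ for $k\ge2$ and $\Delta_1:=\Delta_2$. With $n$ counting an arm's batches, define

$$\bar w(n):=\max_kc_k\Big(2r_{k,n}\sqrt{\sigma_k^2+v_{k,n}}+3r_{k,n}^2+v_{k,n}\Big).$$

Let $T_k$ be the least positive integer such that $\bar w(n)<\frac{\Delta_k}4\vee\frac\epsilon2$ for all $n\ge T_k$.

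**Theorem 5.** *Suppose every arm satisfies Assumption 1 with vanishing boundaries of level $\delta/(3K)$, and let $\epsilon>0$. With the widths of Theorem 2, both algorithms above are $(\epsilon,\delta)$-PAC. With probability at least $1-\delta$, they use at most $2\sum_kT_k$ batches.*

If $u^\eta$, $u^{(1)}$ and $u^{(2)}$ decay as $n^{-\nu_\eta}$, $n^{-\nu_1}$ and $n^{-\nu_2}$ up to logarithms, this bound is

$$\tilde{\mathcal O}\Big(\sum_k(\Delta_k\vee\epsilon)^{-1/\nu}\Big),\qquad \nu=\min\{\nu_\eta,\nu_1,\nu_2\}.$$

The published exponent has $2\nu_\eta$ in place of $\nu_\eta$. Our proof uses only the validity of the intervals and a deterministic bound on their widths. It therefore also applies to the widths of Theorem 4 at level $\delta/(4K)$, for which $\nu=\min\{2\nu_\eta,\nu_1,\nu_2,1\}$.

## 5 Discussion

The bandit formulation of [8] remains valid once its confidence sequences include the linear term. What fails is the general promise that the asymptotic variance can be learned as quickly as the effect. Neyman orthogonality protects the mean of the score from first-order nuisance error, while its variance needs the separate condition (6).

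Our lower bound concerns what follows from a nuisance error bound alone. It does not exclude faster rates under smoothness assumptions, or when additional nuisance functions can be learned and used for bias correction as in [6].

## References

[1] S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[2] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

[3] V. Chernozhukov, W. K. Newey, and R. Singh. A simple and general debiased machine learning theorem with finite sample guarantees. *Biometrika*, 2023. arXiv:2105.15197.

[4] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

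[5] V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. *NeurIPS*, 2012.

[6] Y. Ji, M. van der Laan, and A. Hubbard. Targeted learning estimation of sampling variance for improved inference. arXiv:2505.10624, 2025.

[7] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[8] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. *NeurIPS*, 2021.

[9] J. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

[10] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[11] L. Tran, M. Petersen, J. Schwab, and M. van der Laan. Robust variance estimation and inference for causal effect estimation. arXiv:1810.03030, 2018.

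## A Delayed Proofs

### A.1 Proofs from Section 3

*Proof of Theorem 3.* For a step function $s:[0,1)\to\{-1,0,1\}$, define a law $p_s$ by taking $Z$ uniform and, given $Z=z$,

$$(X,Y)=\begin{cases}(1,1)\text{ or }(1,-1)&\text{each with probability }\frac18-\frac1{16}s(z),\\ (1,0)&\text{with probability }\frac14+(u+\frac18)s(z),\\ (0,0)&\text{with probability }\frac12-us(z).\end{cases}$$

These probabilities are nonnegative and sum to one. They give $\mu\equiv0$ and $e=\frac12+us$, so $p_s\in\mathcal P_u$ and

$$\sigma^2(p_s)=\mathbb E\left[\frac{1/4-s(Z)/8}{(1/2+us(Z))^2}\right].$$

In particular, $\sigma^2(p_0)=1$.

Divide $[0,1)$ into $2N^2$ equal intervals, and draw an independent fair sign for each. Let $s$ equal that sign on the left half of the interval and its negative on the right half. Since $(1+x)^{-2}\ge1-2x$ for $x>-1$, every such $s$ has

$$\sigma^2(p_s)=\frac1{4(1+2u)^2}+\frac3{4(1-2u)^2}\ge1+2u.$$

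Let $P=p_0^{\otimes N}$, and let $Q$ be the average of $p_s^{\otimes N}$ over the signs. Let $G$ be the event that $Z_1,\dots,Z_N$ fall in distinct intervals. A union bound gives $P(G)\ge3/4$. For covariates in $G$, the values $s(Z_i)$ are independent fair signs. The conditional probabilities above are affine in these signs, so $P$ and $Q$ agree on $G$. Therefore

$$P(T\ge1+u)+Q(T<1+u)\ge P(G)\ge3/4.$$

If the first term is at least $3/8$, the law $p_0$ proves the theorem. Otherwise, some $p_s$ in the mixture does. $\square$

*Proof of Theorem 4.* Put $d_n:=\hat\psi_n-\psi_0$ and $V_n:=(\psi_0-\tau)d_n$. Fix $n$ and condition on a nuisance fold with $\|\hat\eta_n-\eta\|\le u_n^\eta$. Then $|d_n|\le r_n$, and (6) gives $|\mathbb E[V_n]|\le\kappa(u_n^\eta)^2$.

We use the standard symmetrization argument. For an independent copy $V_n'$, Jensen's inequality and convexity give

$$\mathbb E\,e^{t(V_n-\mathbb EV_n)}\le\mathbb E\,e^{t(V_n-V_n')}\le\mathbb E\cosh(2tV_n)\le\mathbb E\cosh\big(2tr_n(\psi_0-\tau)\big)\le e^{2\lambda r_n^2t^2}.$$

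By the Chernoff bound, the event $|\mathbb E_n[V_n]-\mathbb E[V_n]|>r_nh_n$ has conditional probability at most $\alpha/(n(n+1))$. These probabilities sum to $\alpha$. Thus, with probability at least $1-4\alpha$, all three boundaries hold and

$$|\mathbb E_n[V_n]|\le\kappa(u_n^\eta)^2+r_nh_n\quad\text{for every }n.$$

On this event, with $s_n$ and $m_n$ as in the proof of Theorem 2,

$$|\hat\sigma_n^2-s_n^2|=\big|\mathrm{var}_n[d_n]+2\mathbb E_n[V_n]-2m_n\mathbb E_n[d_n]\big|\le r_n^2+2\kappa(u_n^\eta)^2+2r_n\big(h_n+u_n^{(1)}\big).$$

Apply $2ab\le a^2+b^2$ to the last term and add (5). $\square$

### A.2 Proofs from Section 4

*Proof of Proposition 1.* Both arms use the distribution and score from Theorem 1, with batches of size two. (Several estimators for one formula are permitted by [8, footnote 1].) Arm 1 uses the nuisance estimates from that proof. Arm 2 omits the penalty $n^{2/3}$, so its variance estimate is $2+\mathcal O(a_n)$ almost surely. Choose boundaries as before, so that both published widths are $\mathcal O(a_n)$.

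By (3), there is an $n_0$ at which both widths are at most $n_0^{-1/3}$ and

$$\mathbb P\big(\hat\sigma_{1,n_0}^2-\hat\sigma_{2,n_0}^2\ge3n_0^{-1/3}\big)\ge1-\gamma.$$

Set $\epsilon=n_0^{-1/3}/51$, $c_1=1$ and $c_2=1+\epsilon$, so that $\theta_2=\theta_1+2\epsilon$.

For $n<n_0$, enlarge both boundaries $u_n^{(2)}$ to at least $50$, which preserves their validity. Since $\hat\sigma_k^2\le49$, neither algorithm can stop or remove an arm before both arms have $n_0$ batches. At that point, on the displayed event,

$$c_2(\hat\sigma_2^2+\beta_2)\le\hat\sigma_2^2+\beta_2+50\epsilon\le\hat\sigma_1^2-\beta_1-\epsilon.$$

Both algorithms then return arm 2. $\square$

*Proof of Theorem 5.* With probability at least $1-\delta$, all $3K$ boundaries hold. We work on this event. By Theorem 2, every interval $[\hat\theta_k-w_k,\hat\theta_k+w_k]$ contains $\theta_k$. Its proof also gives $\hat\sigma_{k,n}\le\sqrt{\sigma_k^2+v_{k,n}}+r_{k,n}$, so an arm with $n$ batches has $w_k\le\bar w(n)$.

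**CS-LUCB.** At termination, $\theta_l<\theta_k+\epsilon$ for every $k\ne l$, which proves correctness.

Following the idea in [5], charge each nonterminal round to the arm $i\in\{l,j\}$ with the larger half-width. Failure to stop gives

$$0\le\hat\theta_j-\hat\theta_l\le w_l+w_j-\epsilon.$$

Hence $w_i\ge\epsilon/2$, and the two intervals overlap. Their union is an interval of length at most $4w_i$. It contains $\theta_l$ and $\theta_j$, and by the choice of $j$ its left endpoint is at most every $\theta_k$. It therefore also contains $\theta_1$ and $\theta_2$, so $\Delta_i\le4w_i$.

Thus arm $i$ has fewer than $T_i$ batches, and it now receives another. There are at most $\sum_k(T_k-1)$ nonterminal rounds. Including initialization, the algorithm uses at most $2\sum_kT_k$ batches.

**CS-SE.** Removing $k$ requires $\theta_k>\theta_l$, so arm 1 always survives. If the returned arm $l$ is not arm 1, then $\hat\theta_l\le\hat\theta_1$ gives

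$$\theta_l\le\theta_1+w_1+w_l<\theta_1+\epsilon.$$

Suppose an arm $k\ge2$ reaches round $T_k$, and write $\bar w=\bar w(T_k)$. If $\bar w<\epsilon/2$, the algorithm stops. Otherwise $4\bar w<\Delta_k$, and

$$\hat\theta_l+w_l\le\theta_1+2\bar w<\theta_k-2\bar w\le\hat\theta_k-w_k,$$

so $k$ is removed. Each arm $k\ge2$ therefore receives at most $T_k$ batches, and arm 1 receives at most $\max_{k\ge2}T_k=T_1$. $\square$
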